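# A short proof for three classes of perfectly $k$-edge connected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Didi Biha and Mahjoub gave three sufficient conditions for the trivial and cut inequalities to describe the $k$-edge connected subgraph polytope. We derive all three from one theorem, whose self-contained proof rests on two short counting lemmas. The third condition requires $k\geqslant 2$, and we show that it fails for $k=1$. The theorem also covers every simple bipartite graph with a colour class of at most $2k-1$ nodes, and this bound is sharp for every $k$.

*Keywords:* Polytope; Cut; $k$-Edge connected graph; Degree inequality

## 1. Introduction and notation

Let $k$ be a positive integer and $G=(V,E)$ a graph. For $W\subseteq V$, write $\overline W=V\setminus W$, and let $\delta(W)$ be the set of edges between $W$ and $\overline W$. The graph is *$k$-edge connected* if $|\delta(W)|\geqslant k$ whenever $\emptyset\neq W\subsetneq V$. The incidence vectors of the $k$-edge connected spanning subgraphs of $G$ are thus the integer solutions of the *trivial* and *cut inequalities*

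$$0\leqslant x(e)\leqslant 1\qquad \forall\, e\in E, \tag{1}$$

$$x(\delta(W))\geqslant k\qquad \forall\, \emptyset\ne W\subsetneq V, \tag{2}$$

where $x(F)=\sum_{e\in F}x(e)$. Let $k\mathrm{ECSP}(G)$ be the convex hull of these vectors, and $P(G,k)$ the polytope defined by (1) and (2). When the two coincide, that is, when $P(G,k)$ has no fractional extreme point, $G$ is said to be *perfectly-$k$EC*.

Mahjoub [8] studied these graphs for $k=2$, and Fonlupt and Mahjoub [4] characterized them in that case through an ordering of the extreme points. Didi Biha and Mahjoub [3] carried the ordering over to arbitrary $k$. Their three theorems [3, Theorems 4.2, 4.4 and 4.5] state that a graph $G=(V_1\cup V_2,E)$ is perfectly-$k$EC in each of the following cases.

- **(A)** $G$ belongs to the class $\Gamma$: $|V_1|=3$, $|V_2|\geqslant3$, $V_2$ is stable, $V_1$ is stable if $|V_2|=3$, and at most $\lfloor k/2\rfloor$ edges join any node of $V_1$ to any node of $V_2$.
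- **(B)** $G$ is simple and bipartite with colour classes $V_1,V_2$, and $|V_1|+|V_2|\leqslant 4k-1$.
- **(C)** $G$ is simple and bipartite with colour classes $V_1,V_2$, and $\min\{|V_1|,|V_2|\}\leqslant k+1$.

Case (C) must be read with $k\geqslant2$ (see Remark 3.1).

The proofs in [3] pass to an extreme point of rank 1 in the ordering, and use a structure lemma for such points, itself proved through four claims. Separate case analyses then give (A) and (B), the second with the help of a lemma on the connectivity of the sides of a tight cut. The proof of (C) is omitted there. We know of no other published proof of these theorems.

We treat the three cases together, without the ordering and without any analysis of tight proper cuts. Let $Q(G,k)$ be the polytope defined by (1) and the *degree inequalities*

$$x(\delta(v))\geqslant k\qquad\forall\, v\in V. \tag{3}$$

We show that, in each case, $Q(G,k)$ satisfies all the cut inequalities and has only integer extreme points.

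The ingredients have precedents. For the class $\Gamma$, the equality $P(G,k)=Q(G,k)$ is proved in [3], and the final count in our proof of Theorem 3.1 is taken from there. Lemma 2.1 is a weighted form of the counting used since Chartrand [2] to show that edge connectivity equals minimum degree (see the survey [5]). The closest result of that kind is due to Volkmann [9], who proved this equality for simple bipartite graphs of minimum degree $d$ with at most $4d-1$ nodes. Lemma 2.2 is a standard property of degree constraints, of the type found by Balinski [1], and we prove it by the rank count familiar from iterative rounding [7]. For bipartite graphs it also follows from total unimodularity [6], so (B) could be obtained by combining [6] and [9]. None of these results is assumed below.

Section 2 contains the two lemmas. Section 3 proves the theorem, deduces (A)–(C) and shows that the bound for simple bipartite graphs is sharp. Section 4 notes a consequence.

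Graphs are finite, undirected and loopless, have at least two nodes, and may have parallel edges unless called simple. The notation $G=(V_1\cup V_2,E)$ means that $V_1,V_2$ partition $V$. A node set is *stable* if no edge has both ends in it. For disjoint node sets $S,S'$, the set of edges between them is $[S,S']$. We drop the braces around a single node. A node $v$ is *tight* for $x$ if $x(\delta(v))=k$.

## 2. Structural properties

The first lemma bounds the weight of a cut from below by the weight at one of its nodes.

**Lemma 2.1.** *Let $r$ be a positive integer and $G=(V_1\cup V_2,E)$ a graph such that $V_2$ is stable and $|[s,u]|\leqslant k/r$ for all $s\in V_1$, $u\in V_2$. Let $W$ be a nonempty node set such that $W\cap V_1$ is stable and has at most $r-1$ nodes. Then $x(\delta(W))\geqslant k$ for all $x\in Q(G,k)$.*

**Proof.** Choose $s\in W$, in $V_1$ if possible, and put $B=(W\cap V_2)\setminus\{s\}$. Since $W\cap V_1$ is stable, every neighbour of $s$ in $W$ lies in $B$.

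A node $u\in B$ has at most $r-1$ neighbours in $W$, and is joined to each by at most $k/r$ edges. By (1) and (3),

$$x([u,\overline W])\geqslant k-(r-1)\frac kr=\frac kr\geqslant x([s,u]).$$

Summing over $u\in B$ gives $x([B,\overline W])\geqslant x([s,B])$. Therefore

$$x(\delta(W))\geqslant x([s,\overline W])+x([B,\overline W])\geqslant x([s,\overline W])+x([s,B])=x(\delta(s))\geqslant k.\qquad\square$$

**Lemma 2.2.** *Let $G=(V_1\cup V_2,E)$ be any graph and $x$ a fractional extreme point of $Q(G,k)$. Then some edge $e$ with $0<x(e)<1$ joins two tight nodes of $V_1$ or two tight nodes of $V_2$.*

**Proof.** Let $F=\{e\in E: 0<x(e)<1\}$, which is nonempty. Let $T$ be the set of tight nodes incident to an edge of $F$, and $M$ the $T\times F$ incidence matrix.

The columns of $M$ are linearly independent. Otherwise a nonzero solution of $My=0$, extended by zero outside $F$, would give $x\pm\varepsilon y\in Q(G,k)$ for small $\varepsilon>0$. Hence $|F|\leqslant|T|$.

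Each row of $M$ has at least two ones, because $k$ is an integer, and each column has at most two. The number $N$ of ones thus satisfies

$$2|T|\leqslant N\leqslant 2|F|\leqslant 2|T|.$$

Equality holds throughout. So $M$ is square and nonsingular, and every edge of $F$ has both ends in $T$. If all edges of $F$ were in $[V_1,V_2]$, then the rows indexed by $T\cap V_1$ and those indexed by $T\cap V_2$ would have the same sum, the all-ones vector. This contradicts nonsingularity. $\square$

## 3. Classes of perfectly-$k$EC graphs

**Theorem 3.1.** *Let $k,r$ be positive integers and $G=(V_1\cup V_2,E)$ a graph such that $|V_1|\leqslant 2r-1$, $V_2$ is stable, and $|[s,u]|\leqslant k/r$ for all $s\in V_1$, $u\in V_2$. Suppose that either*

(i) *$V_1$ is stable, or*

(ii) *$r=2$ and $|V_2|\geqslant4$.*

*Then $k\mathrm{ECSP}(G)=P(G,k)=Q(G,k)$. In particular, $G$ is perfectly-$k$EC.*

**Proof.** Every cut has a side $W$ with $|W\cap V_1|\leqslant r-1$. The set $W\cap V_1$ is stable: this is clear in case (i), and in case (ii) it has at most one node. Lemma 2.1 therefore gives $P(G,k)=Q(G,k)$.

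Suppose that this polytope has a fractional extreme point $x$. As $V_2$ is stable, Lemma 2.2 yields an edge $e$ with $x(e)>0$ joining two tight nodes $s_1,s_2\in V_1$. So we are in case (ii), and $V_1$ has at most one further node. Each $u\in V_2$ then satisfies $x([u,\{s_1,s_2\}])\geqslant k-k/2=k/2$. Hence

$$2k=x(\delta(s_1))+x(\delta(s_2))\geqslant 2x(e)+|V_2|\,\frac k2>2k,$$

a contradiction. $\square$

**Corollary 3.2.** *For every $k\geqslant1$, the graphs of $\Gamma$ and the simple bipartite graphs with a colour class of at most $2k-1$ nodes are perfectly-$k$EC. In particular, $G$ is perfectly-$k$EC in cases* (A) *and* (B)*, and in case* (C) *when $k\geqslant2$.*

**Proof.** Apply Theorem 3.1 with $r=2$ for $\Gamma$. For the bipartite graphs, apply it with $r=k$ and with $V_1$ the smaller colour class. In case (B), this class has at most $\lfloor(4k-1)/2\rfloor=2k-1$ nodes. In case (C) with $k\geqslant 2$, it has at most $k+1\leqslant2k-1$ nodes. $\square$

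This completes the proof of the theorems of [3]. The rest of the section shows that the restriction $k\geqslant2$ in (C) and the bound $2k-1$ cannot be relaxed.

**Remark 3.1.** Theorem 4.5 of [3] is printed with no restriction on $k$, but it is false for $k=1$. The cycle $K_{2,2}$ then satisfies (C). The vector with all entries $\frac12$ lies in $P(K_{2,2},1)$ and has total weight 2, whereas every connected spanning subgraph has at least 3 edges.

**Proposition 3.3.** *For every $k\geqslant1$, some simple $k$-edge connected bipartite graph with $2k$ nodes in each colour class is not perfectly-$k$EC.*

**Proof.** Take a cycle $C$ with consecutive nodes $v_0,\dots,v_{4k-1}$, coloured by the parity of the index. Let $W=\{v_i: i\equiv0,1 \pmod 4\}$. Form $G$ by adding edges so that $W$ and $\overline W$ each induce a copy of $K_{k,k}$ respecting the colouring. Put $x(e)=\frac12$ on $C$ and $x(e)=1$ elsewhere. Each node meets $k-1$ added edges, so all nodes are tight. The cut $\delta(W)$ consists of $2k$ alternate edges of $C$, so $x(\delta(W))=k$.

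Consider any other cut. If it splits both $W$ and $\overline W$, it contains at least $k$ edges from each copy of the $k$-edge connected graph $K_{k,k}$, and so has weight at least $k$. Otherwise one of its sides is a proper subset of $W$ or of $\overline W$. That side has at most $k-1$ nodes of some colour, and Lemma 2.1 applies with $r=k$. Thus $x\in P(G,k)$, and in particular $G$ is $k$-edge connected.

Suppose that $x$ is a convex combination, with positive coefficients, of integer points of $P(G,k)$. Each of these points equals 1 outside $C$ and has every node tight, so it restricts to one of the two perfect matchings of $C$. This matching must be $\delta(W)$, since the other would leave that cut empty. But then $x(e)=1$ on $\delta(W)$, a contradiction. $\square$

## 4. Concluding remarks

The classes of [3] arise from the values $r=2$ and $r=k$ in Theorem 3.1, and the intermediate values give further classes of bipartite multigraphs. For every graph satisfying the hypotheses of the theorem, $k\mathrm{ECSP}(G)$ is described by the $2|E|+|V|$ inequalities (1) and (3). On these graphs, a minimum weight $k$-edge connected spanning subgraph, when one exists, can therefore be found by a single linear program, with no separation of cut inequalities.
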